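# The critical radius for rounding fractional covers

Claude

*Autonomous unpublished manuscript*

## Abstract

A fractional cover of weight $M$ by balls of radius $r$ can always be replaced by at most $M$ balls of radius $2r$. Alon, Hanneke, Moran, and Waknine showed that in Hamming space, and in $\ell_p$ for $1\le p\le 2$, any fixed dilation $\lambda>1$ of the radius suffices if one allows $O(M\log M)$ balls. We ask at which dilation the logarithm disappears, and show that in $\ell_p$ the answer is $\max\{2^{1/p},2^{1-1/p}\}$. Above this value, $O(M)$ balls suffice. Below it, $M(\log M)^{1-o(1)}$ balls may be needed, even when their centers are unrestricted. In particular, in Hamming space no dilation smaller than $2$ permits rounding with a constant loss.

The proof combines a lower bound for covering points by lines with embeddings built from error-correcting codes. The same tools give lower bounds for $\varepsilon$-nets with a fixed margin. For Hamming balls, they determine the dependence on $\varepsilon$ up to a factor $(\log\log(1/\varepsilon))^2$. For halfspaces with margin $\eta$ in Hilbert space, they show that the optimal size of a strong net is $\Theta(\varepsilon^{-1}\eta^{-2}\log(1/\varepsilon))$.

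## 1 Introduction

Consider the task of covering a finite set $A$ in a metric space by as few closed balls of radius $r$ as possible. The centers may be anywhere in the space, and we write $C_r(A)$ for the optimum. In the fractional version, we give the balls nonnegative weights so that every point of $A$ receives total weight at least one. The least total weight is denoted by $C_r^*(A)$.

Fractional covers are often easier to find. Any distribution on centers that lands within distance $r$ of each point with probability at least $1/M$ gives one of weight $M$. It is therefore useful to know what it costs to round them.

**Doubling the radius.** Choose a maximal subset of $A$ with pairwise distances greater than $2r$. The balls of radius $2r$ around these points cover $A$, and a ball of radius $r$ contains at most one of them. Hence, in every metric space,
$$C_{2r}(A)\le C_r^*(A).$$

**Rounding with a margin.** Sometimes the factor two is unaffordable. In their work on uniform convergence at the optimal scale, Alon, Hanneke, Moran, and Waknine [AHMW26, Theorems 2.2 and 2.3] proved that
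$$C_{(1+\eta)r}(A)=O\!\left(\frac{M}{\eta^2}\log(eM)\right),\qquad M=C_r^*(A),\quad 0<\eta<1. \tag{1}$$
This holds in Hamming space and in $\ell_p$ for $1\le p\le2$, in every dimension. Their proof uses the net theorem for partial concept classes of Bourneuf, Charbit, and Thomassé [BCT25].

The lower bound in [AHMW26] is of order $M/\eta^2$. It leaves open the possibility that every fixed margin removes the logarithm, which is what the same paper proves for halfspaces in Hilbert space. For balls, the logarithm is certainly gone once $\eta=1$. This suggests the following question:

> *By what factor must the radius grow before fractional covers can be rounded with only a constant loss?*

**Our contribution.** We determine this factor in every $\ell_p$ with $1\le p<\infty$, and show that almost the entire logarithm is needed until it is reached.

> **Theorem 1.1 (Main result).** Let $1\le p<\infty$, and put $\lambda_p=\max\{2^{1/p},2^{1-1/p}\}$.
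>
> 1. If $\lambda>\lambda_p$, then every finite $A\subset\ell_p$ and every $r>0$ satisfy
> $$C_{\lambda r}(A)\le\frac{C_r^*(A)}{1-(\lambda_p/\lambda)^p}.$$
> 2. If $1\le\lambda<\lambda_p$, then there are $c_0,\kappa>0$, depending only on $p$ and $\lambda$, such that for every sufficiently large $M$, some finite $A\subset\ell_p$ and $r>0$ satisfy
> $$C_r^*(A)\le M,\qquad C_{\lambda r}(A)\ge c_0\,\frac{M\log M}{(\log\log M)^{\kappa}}.$$
>
> For $p\le2$ one may take $\kappa=2$. Part 2 also holds in the Hamming cube, with $\kappa=2$, for every $1\le\lambda<2$.

Thus the critical dilation is $\sqrt2$ in Euclidean space and $2$ in Hamming space. For $p\le 2$ and every fixed dilation below the critical one, (1) is optimal up to a factor $(\log\log M)^2$.

Part 1 follows quickly from a classical packing inequality, and our contribution is Part 2. To our knowledge, no superlinear lower bound was known in Hamming or Euclidean space for any fixed $\lambda>1$. We do not know whether the $\log\log M$ factors can be removed, or what happens at $\lambda=\lambda_p$ when $p>1$.

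Section 2 presents the main tools and their consequences for $\varepsilon$-nets. Section 3 outlines the argument, and Section 4 contains the proofs.

## 2 Technical contributions

The lower bound has a combinatorial part and a geometric part. We describe them separately and then turn to nets.

### 2.1 Covering rich points by lines

A **$(\Delta,D,N)$-grid** consists of a set $U$ of $DN$ points and $\Delta$ partitions of $U$, called *directions*. Each direction has $N$ parts of size $D\ge 2$, called *lines*, and lines from different directions share at most one point. Two points are *collinear* if some line contains both.

Any single direction covers the grid with $N$ lines. The next theorem produces a subset whose covers are much larger than its fractional covers.

**Theorem 2.1 (Rich points).** *There is a universal constant $c\in(0,1)$ such that the following holds for every sufficiently large integer $K$. Let $b\in\{1,K\}$. Consider a $(\Delta,D,N)$-grid with $D\ge\Delta^2(2b)^{10K}$, in which at least $3Ke^{K/b}$ directions are marked.*

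*Then there is a list of $n=KN/b$ lines in marked directions, possibly with repetitions, with the following property. Call a point **rich** if it belongs to at least $cK$ entries of the list. The rich points cannot be covered by a union of at most $cn$ lines from the list, at most $cN$ lines outside the list, and at most $\Delta^2N$ single points.*

Giving each entry weight $1/(cK)$ covers the rich points fractionally. For $b=K$, this has total weight $N/(cK)$, whereas a cover by arbitrary lines needs more than $cN$ of them.

Random sparsification of point–line configurations is an established source of lower bounds for $\varepsilon$-nets. After Alon's superlinear bound for lines in the plane [Alo12], it was used with hypergraph containers by Balogh and Solymosi [BSo18] and by Balogh and Samotij [BSa20]. Hoshen and Samotij [HS26] recently obtained the optimal bound for lines in the plane, and the case $b=1$ is an abstract form of the same phenomenon. Theorem 1.1 needs the case $b=K$, where lines outside the list may be used as freely as those in it. We give one self-contained proof for both cases.

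### 2.2 Grids from codes

To apply Theorem 2.1, we embed a grid so that each marked line fits in a ball of radius $r$, while each ball of radius $\lambda r$ contains little more than a bounded number of lines. Our grids are interleaved binary codes.

For $p\le2$, we need a code with many light words in which every two-dimensional subcode has almost twice as large a support. A random linear code has this property. For $p>2$, we instead use the local testability of Reed–Muller codes [BKSSZ10], in the spirit of the short code [BGHMRS15] and of the connection between testing and embeddings in [GVZ14].

Codes have been used before to turn covering problems into clustering problems in $\ell_p$; see, for example, [CKL22]. The analysis of interleaved codewords through their rank appears in [GGR11].

### 2.3 $\varepsilon$-nets with margin

Let $\mu$ be a probability distribution. An *$\varepsilon$-net with margin $\eta$* for Hamming balls of normalized radius $\alpha$ is a set that meets $B_{\alpha+\eta}(x)$ whenever $\mu(B_\alpha(x))\ge\varepsilon$. For halfspaces, the net must have a point within distance $\eta$ of each closed halfspace of mass at least $\varepsilon$. A net is *strong* if it lies in the support of $\mu$.

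Take $M=1/\varepsilon$ in Theorem 1.1 and normalize the fractional cover to a distribution. Every ball $B_r(a)$ with $a\in A$ then has mass at least $\varepsilon$, so a net with margin is a cover of $A$ at the enlarged radius. Thus, for every fixed ratio $\eta/\alpha<1$ and a suitable $\alpha$ depending on $\varepsilon$, nets for Hamming balls can require
$$\Omega\!\left(\frac1\varepsilon\cdot\frac{\log(1/\varepsilon)}{(\log\log(1/\varepsilon))^2}\right) \tag{2}$$
points. This nearly closes the logarithmic gap in [AHMW26, Theorem 2.3].

Halfspaces appear to behave differently. For a finite set in the unit ball of a Hilbert space, [AHMW26, Theorem 2.1] gives nets of size $O(1/(\varepsilon\eta^2))$. Those nets are the vertices of a large simplex. We show that distant points are essential.

**Theorem 2.2 (Bounded nets).** *For every $R\ge1$ there is $\eta>0$ with the following property. For arbitrarily small $\varepsilon$, there is a finitely supported distribution on the unit sphere of $\ell_2$ such that every $\varepsilon$-net for halfspaces with margin $\eta$ whose points have norm at most $R$ has size at least (2). The implied constant depends only on $R$.*

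For strong nets, we obtain the optimal dependence on both parameters.

**Theorem 2.3 (Strong nets).** *For all sufficiently small $\varepsilon,\eta>0$, there is a finitely supported distribution on the unit sphere of $\ell_2$ for which every strong $\varepsilon$-net for halfspaces with margin $\eta$ has size*
$$\Omega\!\left(\frac1{\varepsilon\eta^2}\log\frac1\varepsilon\right).$$
*For Hamming balls of radius $\alpha\le1/3$, the corresponding bound $\Omega\big(\frac{\alpha^2}{\varepsilon\eta^2}\log\frac1\varepsilon\big)$ holds whenever $\varepsilon$ and $\eta/\alpha$ are sufficiently small.*

These match the upper bounds that follow from [BCT25, AHMW26]. Without a margin, the logarithm was shown to be necessary for halfspaces by Pach and Tardos [PT13]. Kupavskii, Mustafa, and Pach [KMP16] then obtained the optimal dependence on the dimension.

Our construction uses point–line incidences over a function field. It is an analogue of the construction over algebraic integers that Goh and Hatami introduced in communication complexity (see [AT26, Section 6]). Algebraic-geometry codes are also used to verify products in [Rub18].

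## 3 Proof Overview

### 3.1 Upper bound

A ball of radius $r$ in $\ell_p$ contains only boundedly many points at pairwise distances greater than $\lambda r$, provided $\lambda>\lambda_p$. The argument for doubling the radius therefore goes through with a constant loss.

### 3.2 Lower bound

**Rich points.** We choose the list in Theorem 2.1 at random. Fix the indices of the entries that a proposed cover will use. We give weight zero to the points on these lines. Each remaining entry multiplies the weights of its points by $1+b$, until they become rich.

We track this process with a strongly convex version of the fractional covering number. Two lines meet in at most one point, so changing the weights on one line has little effect on the optimization over the others. The potential therefore falls only slightly during the deletions. Afterwards it keeps increasing unless its dual solution places substantial mass on rich points. The potential has too little room to increase, so at some time this mass appears. The dual solution at that time shows that the remaining rich points need many more lines.

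**Keeping the grid small.** The simplest grid is a product $\Sigma^\Delta$ with its axis-parallel lines. Collinear points differ in one coordinate and other pairs differ in at least two. This factor two produces the critical dilation.

For a gap of order $K$, however, we need about $K$ directions and $\log D\approx K\log K$. The product grid then has $\log N\approx K^2\log K$, which yields a gap of only about $\sqrt{\log M}$. We replace the coordinate directions by the light words of a code of dimension $O(\log K)$. This almost preserves the factor two and reduces $\log N$ to $O(K\log^2K)$.

For $p>2$, we represent a point by a sum of independent signs. A line then has radius at most one. A large set of pairwise non-collinear points varies in at least two signs per point, and the sum of two signs has $L_p$ norm $2^{1-1/p}$.

## 4 Proofs

Throughout, $K$ is sufficiently large in terms of all fixed parameters.

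### 4.1 Rich points

Fix a $(\Delta,D,N)$-grid. For nonnegative weights $h=(h_\ell)$ on the lines, write $h(u)=\sum_{\ell\ni u}h_\ell$. A *state* is a pair $(w,Q)$, where $w:U\to[0,\infty)$ and $Q$ is a set of lines. Define
$$F_w(h)=\sum_\ell(h_\ell+h_\ell^2)+\frac1D\sum_{u\in U}w(u)e^{K(1-h(u))},$$
$$\Psi(w,Q)=\min\{F_w(h):h\ge0,\ h_\ell=0\text{ for all }\ell\in Q\}.$$
In a given state, $h$ denotes the unique minimizer, and we put
$$\nu(u)=\frac KD\,w(u)e^{K(1-h(u))}.$$
We regard $w$ and $\nu$ as measures on $U$. The optimality conditions give, for $\ell\notin Q$,
$$\nu(\ell)\le1+2h_\ell,\quad\text{with equality if }h_\ell>0. \tag{3}$$
Multiplying by $h_\ell$ and summing shows that $\Psi\le\sum_u\nu(u)(h(u)+1/K)$. Since $xe^{-x}\le1$, we also have $\nu(u)(h(u)-2)_+\le e^{-K}w(u)/D$. Therefore
$$\Psi\le3\nu(U)+e^{-K}w(U)/D. \tag{4}$$

**Lemma 4.1 (Changing one line).** *Suppose $w\le W$. Let $Z$ be a subset of a line $\ell$, let $\beta\ge-1$, and obtain $w'$ by multiplying $w$ by $1+\beta$ on $Z$. Then*
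$$\Psi(w',Q\cup\{\ell\})\ge\Psi(w,Q)+\frac\beta Ke^{Kh_\ell}\nu(Z)-\frac{\beta^2K^2e^{2K}W^2\Delta}{4D}.$$

*Proof.* For line weights $f\ge0$, let
$$G(f)=\frac1D\sum_{u\in Z}w(u)e^{K(1-f(u)+f_\ell)}.$$
This function does not depend on $f_\ell$. At most $\Delta D$ other lines meet $Z$, each in one point. The corresponding partial derivatives have absolute value at most $Ke^KW/D$. Hence $G$ is Lipschitz in the Euclidean norm, with constant $\Lambda=Ke^KW\sqrt{\Delta/D}$.

Let $h'$ be the minimizer in the new state. It is feasible in the old state, and $F_w(f)-\|f\|_2^2$ is convex. Thus $F_w(h')\ge\Psi(w,Q)+\|h'-h\|_2^2$. As $h'_\ell=0$,
$$F_{w'}(h')=F_w(h')+\beta G(h')\ge\Psi(w,Q)+\beta G(h)+\|h'-h\|_2^2-|\beta|\Lambda\|h'-h\|_2.$$
The last two terms sum to at least $-\beta^2\Lambda^2/4$, and $G(h)=e^{Kh_\ell}\nu(Z)/K$. ∎

**Proof of Theorem 2.1.** Put $\theta=10^{-5}$, choose $c\in(0,1)$ with $c\ln(e/c)\le\theta/4$, and let $\tau=\lceil cK\rceil$.

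Reserve $K$ of the marked directions. There remain $\Delta_0\ge2Ke^{K/b}$ marked directions. Draw $\ell_1,\dots,\ell_n$ independently and uniformly from their $\Delta_0N$ lines. The points of a line lie on distinct lines of any other direction, so $n\ge N\ge D$ is large.

*1. The process.* Fix $I\subseteq[n]$ with $|I|\le cn$. Start with $w=1$ and $Q=\emptyset$. Process the entries indexed by $I$ first and then the others, adding each processed line to $Q$. Call a point *poor* as long as it belongs to fewer than $\tau$ processed entries.

- For $i\in I$, set $w$ to zero on $\ell_i$. We call this a *deletion step*.
- For $i\notin I$, multiply $w$ by $1+b$ on the points of $\ell_i$ that are poor just before this step. We call this a *growth step*.

For fixed $I$, each new line is independent of the current state. We always have $w\le(2b)^K$. The last term in Lemma 4.1 is therefore at most $\omega=K^4e^{2K}2^{-8K}$ in absolute value, and $n\omega\le\theta N$.

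Initially $\Psi\ge N$. Indeed, $\sum_\ell h_\ell=D^{-1}\sum_uh(u)$, and $x+e^{K(1-x)}\ge1$ for all $x\ge0$.

*2. An upper bound on the potential.* Suppose that
$$w(U)\le e^{\theta K}DN. \tag{5}$$
Give weight $(1+2\theta)/K$ to every line in a reserved direction. None of these lines is in $Q$, so
$$\Psi\le\Big(1+2\theta+\frac{(1+2\theta)^2}K+e^{-\theta K}\Big)N\le(1+3\theta)N. \tag{6}$$

Condition (5) always holds during the deletion steps. To control the growth steps, let $d(u)$ be the number of entries containing $u$. It is binomial with parameters $n$ and $1/N$, and $bn/N=K$. Hence
$$\mathbb E(1+b)^{\min\{d(u),\tau\}}\le\sum_{j\le\tau}b^j\,\mathbb E\binom{d(u)}j\le\sum_{j\le\tau}\frac{K^j}{j!}\le\Big(\frac{eK}\tau\Big)^\tau\le e^{\theta K/2}.$$
At all times $w(u)\le(1+b)^{\min\{d(u),\tau\}}$. By Markov's inequality, with probability at least $1-e^{-\theta K/2}$, condition (5) holds throughout the process for all $I$ simultaneously.

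*3. Deletion steps.* Call a line *exceptional* in the current state if $h_\ell>1/K$. If $\ell\in Q$, deleting it again changes nothing. If $\ell\notin Q$ is not exceptional, Lemma 4.1 and (3) show that its deletion decreases $\Psi$ by at most
$$e(1+2/K)/K+\omega\le3/K+\omega.$$

Deleting an exceptional line decreases $\Psi$ by at most $3$. To see this, take the new minimizer and change its value on $\ell$ from $0$ to $1$. This is feasible in the old state. The change costs $2$, and the restored points contribute at most $1$, because $w\le1$.

By (6), there are at most $2KN$ exceptional lines. Each deletion step is thus exceptional with conditional probability at most $2K/\Delta_0\le e^{-K/b}$. The probability of at least $\theta N$ exceptional steps is at most
$$2^{cn}e^{-\theta NK/b}\le e^{-3\theta n/4}.$$
If there are fewer, then throughout the process
$$\Psi\ge N-3\theta N-3cn/K-n\omega\ge(1-7\theta)N. \tag{7}$$
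This accounts for the error $\omega$ in every step, including the growth steps, and ignores the nonnegative gains in those steps.

*4. Growth steps.* Let $P$ be the current set of poor points. Call a growth step *eligible* if, just before it, $\Psi\le2N$ and $\nu(P)\ge N/8$.

Consider an eligible step. Sum $\nu(\ell\cap P)$ over the lines that can be drawn and are not in $Q$. Each poor point lies on at least $\Delta_0-\tau\ge\Delta_0/2$ of these lines, so the sum is at least $\Delta_0N/16$. The terms smaller than $1/32$ contribute at most $\Delta_0N/32$. If there are $j$ other terms, then by (3) they contribute at most $j+2\sum_\ell h_\ell\le j+4N$. Hence $j\ge\Delta_0N/40$.

Say that a growth step *fails* if it is eligible and $\nu(\ell_i\cap P)<1/32$. Given the past, each growth step avoids failure with probability at least $1/40$. There are at least $n/2$ growth steps. By comparison with a binomial variable and Chernoff's inequality, at least $n/160$ of them do not fail, except with probability $e^{-n/640}$.

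*5. Conclusion.* There are at most $(e/c)^{cn}\le e^{\theta n/4}$ choices of $I$. By a union bound, we can fix a list for which the good events in Steps 2–4 hold for every $I$.

Consider a proposed cover, and let $I$ contain one index for each line that it uses from the list. By (4), (5), and (7), we have $\nu(U)\ge N/4$ throughout the process for this $I$.

We claim that at some time after the deletions, $\nu(U\setminus P)\ge N/8$. Otherwise every growth step is eligible. By Lemma 4.1, each one that does not fail gains at least $b/(32K)$, apart from the error already counted in (7). At the end,
$$\Psi\ge(1-7\theta)N+\frac n{160}\cdot\frac b{32K}=\Big(1-7\theta+\frac1{5120}\Big)N,$$
which contradicts (6).

Take $\nu$ at the time given by the claim. It assigns mass at least $N/8$ to the rich points and mass zero to the lines indexed by $I$. A set $Y$ of at most $cN$ lines outside the list is disjoint from $Q$. By (3), Cauchy–Schwarz, and $\sum_\ell h_\ell^2\le2N$, their union has mass at most
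$$|Y|+2\sum_{\ell\in Y}h_\ell\le cN+2\sqrt{2c}\,N<N/16.$$
Finally, each point has mass at most $Ke^K(2b)^K/D$, so any $\Delta^2N$ points have total mass less than $N/16$. The proposed cover misses a rich point. ∎

### 4.2 From lines to balls

Call a subset of a grid **$L$-thin** if it does not contain $L+1$ pairwise non-collinear points.

**Lemma 4.2.** *An $L$-thin set $B$ can be covered by at most $L$ lines and $2L^2\Delta^2$ single points.*

*Proof.* Call a line heavy if it contains more than $2L\Delta$ points of $B$. Suppose there are $L+1$ heavy lines. From each in turn, choose a point of $B$ that lies on none of the other $L$ lines and is not collinear with an earlier choice. An earlier choice is off the current line, so it is collinear with at most $\Delta$ of its points. At most $L+L\Delta\le2L\Delta$ points are therefore excluded, and the choice is always possible. This contradicts thinness.

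Among the points of $B$ on no heavy line, take a maximal pairwise non-collinear subset. It has at most $L$ members. The at most $L\Delta$ lines through them cover all these remaining points, and each contains at most $2L\Delta$ points of $B$. ∎

Let $V$ be a vector space over $\mathbb F_2$ of dimension at most $K$, with at least $9K$ marked nonzero vectors. Put $\Sigma=\mathbb F_2^m$, where $m=\lceil12K\log_2(2K)\rceil$. The **grid of $V$** has point set $U=V\otimes\Sigma$. For each nonzero $a\in V$, it has a direction consisting of the cosets of $a\otimes\Sigma$. These subspaces intersect trivially in pairs, so this is a grid. Its parameters satisfy
$$\Delta<2^K,\qquad D=2^m\ge\Delta^2(2K)^{10K},\qquad\log N=O(\dim V\cdot K\log K). \tag{8}$$

**Corollary 4.3.** *The grid of $V$ has a list of $N$ marked lines whose rich points cannot be covered by $cN/(2L^2)$ or fewer $L$-thin sets, for any $L\ge1$.*

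*Proof.* Apply Theorem 2.1 with $b=K$. By Lemma 4.2, such a cover would give a cover by at most $cN$ lines and $\Delta^2N$ points. ∎

We also need the following classical packing bound [Ran55, WW75].

**Lemma 4.4.** *If a ball of radius $R$ in $\ell_p$ contains $J$ points at pairwise distances at least $s>\lambda_pR$, then $J\le(1-(\lambda_pR/s)^p)^{-1}$.*

*Proof.* Equip $[J]$ and $[J]^2$ with the uniform probability measures. The operator $f\mapsto(f(i)-f(j))_{i,j}$ has norm at most $2$ on $L_1$ and $L_\infty$, and at most $\sqrt2$ on $L_2$. By Riesz–Thorin interpolation, its norm on $L_p$ is at most $\lambda_p$. Move the center of the ball to the origin, apply this bound in each coordinate, and sum the $p$-th powers. This gives $(1-1/J)s^p\le\lambda_p^pR^p$. ∎

### 4.3 The embedding for $p\le2$

**Lemma 4.5.** *For every $\gamma\in(1,2)$ there is $\delta\in(0,1/4)$ with the following property. For all large $K$, there is a binary linear code of length $k=O_\gamma(\log K)$ that has at least $9K$ words of weight $\delta k$, and in which the supports of any two distinct nonzero words have a union of size at least $\gamma\delta k$.*

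*Proof.* Let $H$ be the binary entropy function. As $\delta\to0$, the ratio $(H(\gamma\delta)+2\gamma\delta)/H(\delta)$ tends to $\gamma$. We can therefore choose rational $\delta$ and $\rho$ with
$$H(\gamma\delta)+2\gamma\delta<2\rho<2H(\delta).$$
Take $k$ so that $\delta k$ and $\rho k$ are integers, and consider the kernel of a uniformly random binary $\rho k\times k$ matrix. Nonzero words belong to it with probability $2^{-\rho k}$, pairwise independently.

At most $2^{(H(\gamma\delta)+2\gamma\delta)k}$ pairs have joint support of size at most $\gamma\delta k$. With probability tending to one, the kernel contains no such pair of distinct nonzero words. The number of codewords of weight $\delta k$ has mean $2^{(H(\delta)-\rho-o(1))k}$ and variance at most its mean. Chebyshev's inequality finishes the proof when $k$ is a sufficiently large multiple of $\log K$, suitably rounded. ∎

**Proposition 4.6.** *Let $1\le p\le2$ and $1\le\lambda<2^{1/p}$. There are $L=L(p,\lambda)$, a space $V$ of dimension $O(\log K)$ with at least $9K$ marked vectors, a radius $r$, and a map $\varphi$ from the grid of $V$ to $\ell_p$ such that:*

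*(i) the image of every marked line lies in a ball of radius $r$;*

*(ii) the preimage of every ball of radius $\lambda r$ is $L$-thin.*

*The values of $\varphi$ and the centers in (i) are zero-one vectors.*

*Proof.* Choose $\gamma\in(\lambda^p,2)$, let $V$ be the code from Lemma 4.5, and mark its words of weight $\delta k$. A point $u\in V\otimes\Sigma$ is a $k\times m$ matrix whose columns belong to $V$. Denote its rows by $u_1,\dots,u_k\in\Sigma$. Let $\varphi(u)\in\{0,1\}^{[k]\times\Sigma}$ be the indicator of $\{(i,u_i):i\in[k]\}$, and put $r=(\delta k)^{1/p}$.

Along a line $\ell$ in a marked direction $a$, only the rows in the support of $a$ vary. Obtain $z_\ell$ from $\varphi(u)$, for any $u\in\ell$, by setting the corresponding $\delta k$ blocks to zero. Then $\|\varphi(u)-z_\ell\|_p=r$ for every $u\in\ell$, which proves (i).

If $u$ and $v$ are not collinear, then $u-v$ has two distinct nonzero columns. Hence $u$ and $v$ differ in at least $\gamma\delta k$ rows, and
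$$\|\varphi(u)-\varphi(v)\|_p^p\ge2\gamma r^p.$$
Since $\lambda_p^p=2$, Lemma 4.4 gives (ii) with $L=\lceil(1-\lambda^p/\gamma)^{-1}\rceil$. ∎

### 4.4 The embedding for $p>2$

We use the optimal testing theorem for Reed–Muller codes.

**Theorem 4.7 ([BKSSZ10]).** *There is a universal $c_1>0$ such that the following holds for $0\le d<s$. If $f:\mathbb F_2^s\to\mathbb F_2$ has relative Hamming distance $\delta$ from the polynomials of degree at most $d$, then its sum over a uniformly random affine subspace of dimension $d+1$ is nonzero with probability at least $c_1\min\{2^d\delta,1\}$.*

**Proposition 4.8.** *Let $2<p<\infty$ and $1\le\lambda<2^{1-1/p}$. Properties (i) and (ii) of Proposition 4.6 can be achieved with $\dim V=O((\log K)^t)$ and at least $9K$ marked vectors, where $t$ and $L$ depend only on $p$ and $\lambda$.*

*Proof.* Put $B=\lceil16/c_1\rceil$. Choose an integer $J$, and then an integer $t$, so large that $2^t>3B$ and
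$$\big(1-(2BJ)^22^{-t}\big)(1-1/J)>\lambda/\lambda_p+2/\sqrt J. \tag{9}$$

*1. The construction.* Let $s=\lceil\log_2(9K)\rceil$ and $\Omega=\mathbb F_2^s$. Let $\mathcal R\subseteq\mathbb F_2^\Omega$ consist of the polynomials of degree at most $s-t-1$. This Reed–Muller code has minimum distance $2^{t+1}$, and its words sum to zero on every affine subspace of dimension $s-t$.

Set $V=\mathbb F_2^\Omega/\mathcal R$. Its dimension is $\sum_{j\le t}\binom sj=O((\log K)^t)$. Mark the classes of the indicators of single points of $\Omega$. They are distinct and nonzero.

A point of the grid is represented by a function $g:\Omega\to\Sigma$. For a surjective linear map $T:\Omega\to\mathbb F_2^t$, put
$$g^T(y)=\sum_{x:\,Tx=y}g(x).$$
This does not depend on the representative. Choose $T$ uniformly at random, take independent uniform signs $\xi_{y,\sigma}$ for $(y,\sigma)\in\mathbb F_2^t\times\Sigma$, and define the random variable
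$$\varphi(g)=\sum_{y\in\mathbb F_2^t}\xi_{y,\,g^T(y)}.$$
The probability space is finite, so its $L_p$ space is isometric to a coordinate subspace of $\ell_p$. By projecting, we may assume that all centers lie in this subspace.

Along a line in the marked direction corresponding to $x$, only the term with $y=Tx$ varies. The sum of the other terms is at distance exactly $1$ from the image of every point on the line. Thus (i) holds with $r=1$.

*2. Nearby points have sparse differences.* Suppose that $g_0,\dots,g_L$ are pairwise non-collinear and their images lie within distance $\lambda<2$ of $z$. Then
$$2\,\mathbb E_T|\operatorname{supp}(g_i-g_0)^T|=\|\varphi(g_i)-\varphi(g_0)\|_2^2\le\|\varphi(g_i)-\varphi(g_0)\|_p^2\le16.$$
Fix $i$ and a linear functional $\chi:\Sigma\to\mathbb F_2$. The function $\chi\circ(g_i-g_0)$ has nonzero sum on at most an $8\cdot2^{-t}$ fraction of the affine subspaces of dimension $s-t$. By Theorem 4.7, it is congruent modulo $\mathcal R$ to a function $f_\chi$ of weight at most $B$.

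The word $f_\chi+f_{\chi'}+f_{\chi+\chi'}$ belongs to $\mathcal R$ and has weight at most $3B$, so it is zero. Thus $f_\chi$ is linear in $\chi$. It equals $\chi\circ v_i$ for a function $v_i:\Omega\to\Sigma$ representing $g_i-g_0$. Averaging over $\chi$ gives $|\operatorname{supp}v_i|\le2B$.

*3. A sunflower.* Define
$$S_i=\{(x,\sigma):v_i(x)\ne0,\ \sigma\in\{0,v_i(x)\}\}.$$
Then $|S_i|\le4B$. For $i\ne j$, non-collinearity implies that $v_i$ and $v_j$ differ in at least two places, so $|S_i\triangle S_j|\ge4$.

If $L$ is large enough in terms of $B$ and $J$, the sunflower lemma [ER60] gives $J+1$ of these sets with a common core and pairwise disjoint petals. At most one petal has fewer than two elements. Keep $J$ sets whose petals have at least two elements, and let $\mathcal J$ be their index set.

Let $\mathcal G$ be the event that $T$ is injective on $\bigcup_{i\in\mathcal J}\operatorname{supp}v_i$. A fixed nonzero vector lies in the kernel of $T$ with probability at most $2^{-t}$. Hence $\Pr(\mathcal G)\ge1-(2BJ)^22^{-t}$. On $\mathcal G$,
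$$\varphi(g_i)-\varphi(g_0)=\sum_{(x,\sigma)\in S_i}\zeta_{x,\sigma},\qquad\zeta_{x,\sigma}=\pm\,\xi_{Tx,\ g_0^T(Tx)+\sigma},$$
where the minus sign is used exactly when $\sigma=0$. Given such a $T$, the variables $\zeta_{x,\sigma}$ that occur are independent uniform signs.

*4. Bounding the radius.* For $i\in\mathcal J$, let $\psi_i$ be $\mathbf 1_{\mathcal G}$ times the average of two fixed signs $\zeta$ from the $i$-th petal. Let $\bar\psi$ be the average of the $\psi_i$, and let $p'<2$ be the exponent conjugate to $p$.

The $\psi_i$ are orthogonal, take values in $\{0,\pm1\}$, and are nonzero with probability at most $1/2$. Therefore
$$\|\psi_i\|_{p'}\le2^{-1/p'}=1/\lambda_p,\qquad\|\bar\psi\|_{p'}\le\|\bar\psi\|_2\le1/\sqrt J.$$
For $i,j\in\mathcal J$, the expectation $\mathbb E[\psi_j(\varphi(g_i)-\varphi(g_0))]$ equals $\Pr(\mathcal G)$ if $i=j$, and zero otherwise. Since $\sum_i(\psi_i-\bar\psi)=0$, it follows that
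$$\Pr(\mathcal G)\Big(1-\frac1J\Big)=\frac1J\sum_{i\in\mathcal J}\mathbb E\big[(\psi_i-\bar\psi)(\varphi(g_i)-z)\big]\le\Big(\frac1{\lambda_p}+\frac1{\sqrt J}\Big)\lambda,$$
by Hölder's inequality. This contradicts (9) and proves (ii). ∎

### 4.5 $\varepsilon$-nets with margin

**Proof of Theorem 2.2.** Use the construction in Proposition 4.6 with $\gamma=3/2$. For an integer $t$, define unit vectors
$$y_u=\big(\varphi(u)/\sqrt k\big)^{\otimes t},\qquad x_\ell=\big(z_\ell/\sqrt{(1-\delta)k}\big)^{\otimes t},$$
where $u$ is a point and $\ell$ is a marked line. If $u\in\ell$, then $\langle y_u,x_\ell\rangle=a$, where $a=(1-\delta)^{t/2}$. If $u$ and $v$ are not collinear, then $\langle y_u,y_v\rangle\le(1-3\delta/2)^t$. Choose $t=t(R)$ so that this is at most $a^2/(8R^2)$, and put $\eta=a/2$.

Let $\mu$ be the distribution of $x_\ell$ for a uniform entry of the list in Corollary 4.3, and let $\varepsilon=cK/N$. For each rich $u$, the halfspace $\{x:\langle y_u,x\rangle\ge a\}$ has mass at least $\varepsilon$. Consequently, the sets
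$$U_z=\{u:\langle y_u,z\rangle\ge a/2\}$$
cover the rich points as $z$ ranges over a net.

Suppose $\|z\|\le R$ and $U_z$ contains $J$ pairwise non-collinear points. Averaging their vectors $y_u$ and applying Cauchy–Schwarz gives
$$a^2/4\le R^2\big(1/J+a^2/(8R^2)\big).$$
Thus $U_z$ is $\lceil8R^2/a^2\rceil$-thin. By Corollary 4.3, the net has $\Omega_R(N)=\Omega_R(K/\varepsilon)$ points. Finally, $\varepsilon\to0$ as $K\to\infty$, and $\log(1/\varepsilon)=O(K\log^2K)$ by (8). This gives (2). ∎

**Proof of Theorem 2.3.** We first obtain the logarithm at a constant margin, and then recover the dependence on $\eta$.

*1. Constant margin.* For every $k=16^i$ with $i\ge1$, Garcia and Stichtenoth [GS96] construct a function field over $\mathbb F_{256}$ of genus at most $k$ with more than $15k$ rational places. Fix one such place $P_\infty$ and a set $\mathcal P$ of $15k$ others.

Let $\mathcal L_j$ be the space of functions whose only pole, if any, is at $P_\infty$ and has order at most $j$. By Riemann–Roch, $j+1-k\le\dim\mathcal L_j\le j+1$. A nonzero member of $\mathcal L_j$ has at most $j$ zeros.

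Take $U=\mathcal L_{2k}\times\mathcal L_{4k}$. For $a$ in a fixed subset of $\mathcal L_{2k}$ of size $2^k$, and $v\in\mathcal L_{4k}$, define
$$\ell_{a,v}=\{(f,g)\in U:af+g=v\}.$$
These lines form a grid with $\Delta=2^k$, $D\ge2^{8k}$, and $N\le2^{40k}$. Mark all directions and apply Theorem 2.1 with $K=k/2$ and $b=1$. We obtain a list of $KN$ lines, any $cKN$ of which miss a rich point.

Using an orthonormal basis indexed by $\mathcal P\times\mathbb F_{256}^2$, define the unit vectors
$$x_{a,v}=\frac1{\sqrt{15k}}\sum_{P\in\mathcal P}\mathbf e_{P,a(P),v(P)},\qquad y_{f,g}=\frac1{16\sqrt{15k}}\sum_{P\in\mathcal P}\sum_{t\in\mathbb F_{256}}\mathbf e_{P,t,\,tf(P)+g(P)}.$$
Their inner product is $1/16$ times the fraction of places in $\mathcal P$ at which $af+g-v$ vanishes. It equals $1/16$ if $(f,g)\in\ell_{a,v}$, and is at most $1/60$ otherwise.

*2. Dependence on the parameters.* We combine disjoint copies, as in [KMP16]. Choose the largest $k=16^i$ with $2^{40k}\le c/(2\varepsilon)$, so that $K=\Theta(\log(1/\varepsilon))$. Put
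$$d=\lfloor(22\eta)^{-2}\rfloor,\qquad J=2d\lfloor c/(2\varepsilon N)\rfloor.$$
Place $J$ copies of the list of vectors $x_{a,v}$ in mutually orthogonal spaces, and let $\mu$ be the distribution of a uniform entry.

Let $E$ be a subset of the support with $|E|\le cKNJ/2$. At least $J/2\ge d$ copies contain at most $cKN$ points of $E$. In each of $d$ such copies, choose a rich point missed by the corresponding lines. Let $y$ be the sum of their vectors $y_{f,g}$, divided by $\sqrt d$. This is a unit vector.

The halfspace $\{x:\langle y,x\rangle\ge1/(16\sqrt d)\}$ has mass at least $dcK/(JKN)\ge\varepsilon$. Its distance from every point of $E$ is at least
$$\frac{1/16-1/60}{\sqrt d}>\frac1{22\sqrt d}\ge\eta.$$
Every strong net therefore has more than $cKNJ/2=\Omega(Kd/\varepsilon)$ points.

*3. Hamming balls.* Apply the construction with margin $\eta'=2\eta/\alpha$. It involves finitely many unit vectors $x$ and $y$. Record their signs with respect to sufficiently many random hyperplanes. As in [GW95], this maps them to a cube so that all normalized distances are arbitrarily close to the corresponding angles divided by $\pi$.

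Let $\rho=\pi^{-1}\arccos(1/(16\sqrt d))\in(0.4,0.5)$. Up to an arbitrarily small error, points in a halfspace from Step 2 are at distance at most $\rho$ from the image of its normal. The points of the corresponding set $E$ are at distance at least $\rho+\eta'/\pi$.

Append zero coordinates to scale all distances by slightly less than $\alpha/\rho$. The first distances become at most $\alpha$. Since $\pi\rho<2$, the second become greater than $\alpha+\alpha\eta'/2=\alpha+\eta$. The lower bound follows. ∎

### 4.6 Main Result

**Proof of Theorem 1.1.** For Part 1, let $S$ be a maximal subset of $A$ with pairwise distances greater than $\lambda r$. Then $C_{\lambda r}(A)\le|S|$. By Lemma 4.4, each ball of radius $r$ contains at most $(1-(\lambda_p/\lambda)^p)^{-1}$ points of $S$. Summing the fractional covering constraints over $S$ gives the bound.

For Part 2, take $\varphi$ from Proposition 4.6 or 4.8, and put $t=1$ in the first case. Let $A_0$ be the image of the rich points in Corollary 4.3. For each entry of the list, give weight $1/(cK)$ to the ball supplied by (i). Together with (ii) and Corollary 4.3, this shows that
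$$C_r^*(A_0)\le M_0:=\frac N{cK},\qquad C_{\lambda r}(A_0)>\frac{cN}{2L^2}=\frac{c^2}{2L^2}KM_0.$$

By (8), $\log N\le C_1K(\log K)^{t+1}$ for some $C_1=C_1(p,\lambda)\ge1$. Given a large $M$, choose
$$K=\left\lfloor\frac{\log M}{C_1(\log\log M)^{t+1}}\right\rfloor.$$
Then $M_0\le N\le M$. Let $A$ be the union of $\lfloor M/M_0\rfloor$ translates of $A_0$ at mutual distances greater than $2\lambda r$. We obtain
$$C_r^*(A)\le M,\qquad C_{\lambda r}(A)\ge\frac{c^2}{4L^2}KM,$$
which proves Part 2 with $\kappa=t+1$.

For the Hamming cube, take $p=1$ and separate the copies by appending mutually distant binary words. The set $A$ and the centers of its fractional cover then lie in the cube, while the lower bound holds for all centers in $\ell_1$. ∎
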